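# Replicable Model Estimation in Reinforcement Learning: A Tight Cubic Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

An algorithm is *replicable* if two runs that share a random seed, but see independent data, return the same output with high probability. Eaton, Hussing, Kearns and Sorrell (2023) distinguished three objects that a reinforcement learner might replicate: a policy, a value function, and a model of the MDP. They expected the model to be the hardest. We determine its cost up to constant factors. With $S$ states, $A$ actions and effective horizon $H$, a $\rho$-replicable model that supports $\varepsilon$-optimal planning for $K$ rewards revealed after learning, with failure probability $\delta$, takes

$$\Theta\left(\frac{S^3A^2H^3}{\rho^2\varepsilon^2}\,\min\Big\{S,\ \log\frac{KSA}{\delta}\Big\}\right)$$

calls to a generative model, under mild conditions on the parameters. The lower bound allows adaptive sampling and any representation of the model. Already for one reward, replicability turns a nearly linear dependence on $S$ into a cubic one. In the episodic setting we match the dependence on $S$, $A$, $\rho$ and $\varepsilon$ up to logarithms.

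## 1 Introduction

A learned model of an environment is meant to be reused. Others plan in it for new rewards and test new policies in it. If two laboratories studying the same environment obtained exactly the same model, they would agree on all such conclusions, including answers to questions that neither had thought of when collecting data.

Building on Impagliazzo et al. (2022), Eaton et al. (2023) formalized this kind of agreement for reinforcement learning (RL). They proposed that replicating a policy, a value function and a whole MDP are problems of increasing difficulty. Two of their algorithms replicate a model. One uses a generative model, with $\tilde O(S^5A^3)$ calls per transition probability, and the other is a version of R-max that uses $\tilde O(S^7A^7)$ samples. For a known reward, $Q$-functions can be replicated with $\tilde O(S^2A^2)$ samples (Karbasi et al., 2023) and policies with $\tilde O(S^2A)$ (Hopkins et al., 2025). To our knowledge, no lower bound has separated models from value functions.

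Without replicability there is no such separation. The empirical MDP built from $\tilde O(SA)$ samples supports planning for any one reward, although the reward plays no part in its construction. Since the bounds for replicable policies and value functions are at most the square of this cost, one might expect $\tilde O(S^2A^2)$ samples to suffice for a model too. We show that they do not.

We make three contributions.

- We prove that a replicable model needs $\Omega(S^3A^2\log(SA))$ samples for one reward and $\Omega(S^4A^2)$ for all rewards. Cubic bounds persist when the reward is drawn independently of the dynamics, and when the reward is known and the model must evaluate one policy.
- We match the main lower bound up to a constant factor, in all parameters at once, using parallel sampling.
- We make any tabular RL algorithm replicable without changing its output distribution, at a sample overhead of $\tilde O(S^2A/\rho^2)$. This overhead is optimal up to logarithms, and it yields nearly optimal replicable models under episodic exploration.

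The table shows the resulting dependence on $S$ and $A$, omitting logarithms.

| Output | Upper bound without replicability | With replicability |
|---|---|---|
| Policy, known reward | $SA$ | at most $S^2A$ (Hopkins et al., 2025) |
| $Q$-function, known reward | $SA$ | at most $S^2A^2$ (Karbasi et al., 2023) |
| Model, one reward | $SA$ | $S^3A^2$, tight (this paper) |
| Model, all rewards | $S^2A$ | $S^4A^2$, tight (this paper) |

## 2 Preliminaries

### 2.1 Reinforcement learning

An MDP has $S$ states, $A\ge2$ actions, an unknown transition kernel $P$, an initial distribution $\mu$ and a discount factor $\gamma\in[1/2,1)$. We write $H=1/(1-\gamma)$. A reward $R$ maps state-action pairs to $[0,1]$. Policies may be randomized and history dependent, and $V^\pi(s)$ is the expected discounted return of $\pi$ from $s$. A policy is *$\varepsilon$-optimal* if $V^\pi(s)\ge V^*(s)-\varepsilon$ for all $s$. It is *$\varepsilon$-optimal from $\mu$* if this holds on average over $s\sim\mu$.

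Logarithms are natural unless a base is given, and $\tilde O$ hides logarithmic factors in $S,A,H,1/\varepsilon,1/\rho,1/\delta$. Throughout, $c>0$ is a sufficiently small absolute constant.

**Generative setting.** The algorithm repeatedly chooses a pair $(s,a)$ and receives an independent draw from $P(\cdot\mid s,a)$. Its choices may depend on earlier draws. It has *budget* $T$ if it never makes more than $T$ calls. Parallel sampling (Kearns and Singh, 1998) is the special case in which all pairs are sampled equally often.

**Episodic setting.** The algorithm observes trajectories that start from $\mu$, and the budget counts observed states. When $\mu$ is known, a generative model can simulate episodes, so generative lower bounds apply here too.

### 2.2 Replicability

**Definition 2.1 (Replicability; Impagliazzo et al., 2022; Eaton et al., 2023).** An algorithm is *$\rho$-replicable* if, on every MDP, two runs with the same random seed $\xi$ and independent samples return different outputs with probability at most $\rho$.

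Our algorithms use correlated sampling, and our lower bounds use Gaussian isoperimetry.

**Lemma 2.1 (Kleinberg and Tardos, 2002; Holenstein, 2007).** For every finite set there is a procedure $\mathsf{CS}$ such that, for all distributions $Q,Q'$ on the set, $\mathsf{CS}(Q;\xi)$ has law $Q$ and $\Pr_\xi[\mathsf{CS}(Q;\xi)\ne\mathsf{CS}(Q';\xi)]\le2\,d_{TV}(Q,Q')$.

Let $\nu$ be the standard Gaussian measure on $\mathbb R^n$ and $\Phi$ the standard normal distribution function. Put $U=\Phi'\circ\Phi^{-1}$, with $U(0)=U(1)=0$.

**Lemma 2.2 (Bobkov, 1997).** Every Lipschitz $h:\mathbb R^n\to[0,1]$ satisfies

$$U(\mathbb E_\nu h)\le\mathbb E_\nu\sqrt{U(h)^2+\|\nabla h\|_2^2}.$$

We also use $0\le U\le0.4$ and

$$U(a)\ge a\sqrt{\tfrac12\log(1/a)}\qquad(0<a\le1/2).\tag{1}$$

To check (1), write $a=\Phi(-t)$ and $w=U(a)/a$. Then $w$ is the mean of a standard normal conditioned to exceed $t$, so $w\ge\max\{t,2/3\}$. Hence $\log(1/a)=\log w+t^2/2+\log\sqrt{2\pi}\le w+w^2/2\le2w^2$.

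## 3 Replicable model estimation

Definition A.2 of Eaton et al. (2023) asks two runs to return the same MDP, from which a policy may be computed. It does not fix a measure of accuracy. If the model only had to yield a good policy for a known reward, any replicable policy could be encoded in an otherwise meaningless model. We therefore require the model to answer at least one question that was not known during learning.

**Definition 3.1 (Model learner).** A *model learner* samples transitions, without seeing a reward, and outputs an object $Y$. A fixed planner then maps $Y$ and a reward $R$ to a policy $\pi_{Y,R}$, without further samples.

The output may be a kernel, a dataset, a network or anything else. It may include the seed.

**Definition 3.2 (Accuracy).** A model learner is *$(\varepsilon,\delta)$-accurate for $K$ rewards* if, for every MDP and all fixed $R_1,\dots,R_K$, with probability at least $1-\delta$ each $\pi_{Y,R_j}$ is $\varepsilon$-optimal for $R_j$. The case $K=\infty$ asks for all rewards simultaneously. Accuracy *from $\mu$* is defined in the same way.

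These are the usual task-agnostic (X. Zhang et al., 2020) and reward-free (Jin et al., 2020) guarantees. Set

$$L=\min\{S,\ \log(KSA/\delta)\}.$$

Our main result combines Theorems 4.1 and 5.1 below.

**Theorem 3.1.** Suppose that $\rho,\delta\le c$, $\varepsilon\le c\sqrt H$, $\log(SA/\delta)\le cS$ and $H\le KSA/\delta$. In the generative setting, the smallest budget of a $\rho$-replicable model learner that is $(\varepsilon,\delta)$-accurate for $K$ rewards is

$$\Theta\left(\frac{S^3A^2H^3L}{\rho^2\varepsilon^2}\right).$$

## 4 Lower bounds

Once the seed is fixed, a replicable learner divides most of the space of kernels into cells, one for each likely output. Accuracy forces the cells to be narrow in the parameters of most state-action pairs, and isoperimetry then forces them to have large boundaries. Two runs tend to disagree near a boundary. The region of disagreement is wide because one transition carries only about $1/S$ units of Fisher information along any given direction.

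### 4.1 A family of hard MDPs

Let $n$ be the largest power of two with $4n\le S$, so that $n>S/8$. The MDP has the following states.

- There are $n$ *decision states*.
- There are $2n$ absorbing *terminal states* $(j,b)$, with $j\in[n]$ and $b\in\{\pm1\}$.
- There are $n-1$ inner nodes of a complete binary tree whose leaves are the decision states. At an inner node, action $0$ moves left and all other actions move right.

Any remaining states are absorbing and play no role.

At a decision state, action $0$ is a deterministic self-loop, called *waiting*. We call the other pairs at decision states *rows* and index them by $i\in[N]$, where $N=n(A-1)\ge SA/16$.

Fix $\tau\in(0,1/2]$. Row $i$ has a parameter $z_i\in\mathbb R^n$, and we put $\theta_{ij}=2\Phi(z_{ij})-1$. Playing row $i$ leaves the state unchanged with probability $\gamma$, and moves to $(j,b)$ with probability

$$\frac{1+b\tau\theta_{ij}}{2nH}.$$

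We draw $z_1,\dots,z_N$ independently from $\nu$. The $\theta_{ij}$ are then independent and uniform on $[-1,1]$.

A reward is described by $f\in\{\pm1\}^n$ and $r_0,\dots,r_N\in[0,1]$. Terminal state $(j,b)$ pays $\mathbb 1[b=f_j]$ per step, waiting pays $r_0$, row $i$ pays $r_i$, and everything else pays zero. Define

$$v_0=Hr_0,\qquad v_i=\frac{r_i+\frac\gamma2\big(1+\tau\langle\theta_i,f\rangle/n\big)}{1-\gamma^2}.$$

When $r_i=1/2$, this becomes

$$v_i=\frac H2+\kappa\,\frac{\langle\theta_i,f\rangle}{n},\qquad\kappa=\frac{\gamma\tau H}{2(1+\gamma)}\in\Big[\frac{\tau H}6,\frac{\tau H}4\Big].\tag{2}$$

**Lemma 4.1 (Values).** For every policy $\pi$ and decision state $s$, we have $V^\pi(s)=\sum_i\omega_iv_i$, where $\omega$ is a probability vector on $0$ and the rows at $s$. At the root, $V^\pi=\gamma^{\log_2n}\sum_i\omega_iv_i$ for a probability vector $\omega$ on $\{0,\dots,N\}$. In both cases $\omega$ depends on $\pi$ but not on $z$, and every point mass is attained by some policy.

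*Proof.* Start at $s$ and let $x_a=\sum_t\gamma^t\Pr[s_t=s,a_t=a]$. The law of the history before absorption does not depend on $z$, so neither does $x_a$. Counting discounted visits to $s$ gives

$$\sum_ax_a=1+\gamma x_0+\gamma^2\sum_{a\ne0}x_a.$$

Thus the numbers $\omega_0=(1-\gamma)x_0$ and $\omega_{(s,a)}=(1-\gamma^2)x_a$ sum to one. A play of row $i$ earns $r_i$ immediately. It also earns $\frac\gamma2(1+\tau\langle\theta_i,f\rangle/n)$ in expected discounted reward from absorption at the next step. Summing over plays proves the first formula.

From the root, every policy reaches a decision state after exactly $\log_2n$ steps, and we average over the history up to that time. Repeating one action gives a point mass. ∎

### 4.2 The cost of locating every row

The following lemma is the core of the argument. It bounds the cost of replicably confining most rows to sets of small measure.

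**Lemma 4.2 (Localization).** Let $\rho\le1/32$ and $0<q\le1/4$. Consider a $\rho$-replicable algorithm with budget $T$ and output $Y$. Suppose that each output $y$ determines sets $G_1(y),\dots,G_N(y)\subseteq\mathbb R^n$ with

$$\frac1N\sum_{i=1}^N\Pr\big[z_i\in G_i(Y)\text{ and }\nu(G_i(Y))\le q\big]\ge\frac{15}{16},\tag{3}$$

where the probability is over $z$, the seed and the samples. Then

$$T\ge\frac{N^2\,nH}{4096\,\rho^2\tau^2}\log\frac1{2q}.$$

*Proof.* Replace every $G_i(y)$ of measure greater than $q$ by the empty set. This preserves (3).

For a fixed seed, the algorithm is a finite decision tree. Let $p_y(z)$ be the probability that it outputs $y$. This is a smooth function of $z$, and we write $\nabla_i$ for the gradient in $z_i$.

**Step 1: output probabilities change slowly.** We claim that

$$\sum_{i=1}^N\|\nabla_ip_y(z)\|_2\le\tau\sqrt{\frac T{nH}}.\tag{4}$$

Fix $z$ and a direction $u=(u_1,\dots,u_N)$ with $\|u_i\|_2\le1$ for every $i$. Let $M$ be the derivative along $u$ of the log-likelihood of the transcript. It is a sum of at most $T$ terms, one per call, each with mean zero given the past.

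A call to a pair that is not a row contributes zero. For a call to row $i$, the conditional second moment is

$$\sum_{j,b}\frac1{2nH}\cdot\frac{\big(2\tau\Phi'(z_{ij})u_{ij}\big)^2}{1+b\tau\theta_{ij}}\le\frac{2\tau^2}{nH},$$

because $2\Phi'\le1$ and $\tau\le1/2$. The bound is the same for every row. Hence $\mathbb EM^2\le2\tau^2T/(nH)$, however the calls are chosen.

The set of possible transcripts does not depend on $z$, so

$$\partial_up_y=\mathbb E\big[\mathbb 1[Y=y]\,M\big]=\mathrm{Cov}\big(\mathbb 1[Y=y],M\big)\le\tfrac12\sqrt{\mathbb EM^2}.$$

Choosing each $u_i$ to be a unit vector along $\nabla_ip_y(z)$ proves (4).

**Step 2: cells have small boundaries.** Let $B$ be the event, over $(\xi,z)$, that $\max_yp_y(z)<3/4$. On $B$, two runs disagree with probability $1-\sum_yp_y^2\ge1/4$. Therefore $\Pr[B]\le4\rho$.

Take a $C^1$ function $\psi:[0,1]\to[0,1]$ that equals $0$ on $[0,1/2]$, equals $1$ on $[3/4,1]$, and has $|\psi'|\le6$. Set $h_y=\psi(p_y)$, so that $h_y\le2p_y$. At each $z$, at most one $h_y$ is nonzero. Outside $B$, one $h_y$ equals $1$ and all their gradients vanish. Together with (4), this gives

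$$\sum_yh_y\ge1-\mathbb 1_B,\qquad\sum_yU(h_y)\le0.4\cdot\mathbb 1_B,\qquad\sum_{y,i}\|\nabla_ih_y\|_2\le6\tau\sqrt{\frac T{nH}}\,\mathbb 1_B.\tag{5}$$

**Step 3: most slices of cells are small.** Let $a_{i,y}=\mathbb E_{z_i}h_y$, with the seed and all other rows held fixed. If $a_{i,y}>2q$, then

$$\mathbb E_{z_i}\big[h_y\mathbb 1[z_i\notin G_i(y)]\big]\ge a_{i,y}-q\ge a_{i,y}/2.$$

Since $h_y\le2p_y$, it follows that

$$\mathbb E\sum_{y:\,a_{i,y}>2q}a_{i,y}\le4\Pr[z_i\notin G_i(Y)].$$

Averaging over $i$ and using (3) and the first part of (5), we obtain

$$\frac1N\sum_i\mathbb E\sum_{y:\,a_{i,y}\le2q}a_{i,y}\ge1-4\rho-\frac14\ge\frac58.\tag{6}$$

**Step 4: isoperimetry.** Lemma 2.2, applied in the variable $z_i$, gives

$$U(a_{i,y})\le\mathbb E_{z_i}\big[U(h_y)+\|\nabla_ih_y\|_2\big].$$

Sum over $y$, average over $i$ and take expectations. Bound the left side by (1) and (6), and the right side by (5). With $\Lambda=\log\frac1{2q}\ge\log2$, we get

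$$\frac58\sqrt{\frac\Lambda2}\le1.6\rho+\frac{24\rho\tau}N\sqrt{\frac T{nH}}.$$

Since $1.6\rho\le0.05$, the last term is at least $\frac38\sqrt\Lambda$. Rearranging proves the lemma. ∎

### 4.3 Planning for hidden rewards

We now show that an accurate planner locates the rows. It must choose row $i$ when the reward follows the signs of $z_i$, and it must almost always wait when the reward is random.

**Theorem 4.1.** Suppose that $\rho,\delta\le c$, $\varepsilon\le cH$ and $\log(SA/\delta)\le cS$. Every $\rho$-replicable model learner that is $(\varepsilon,\delta)$-accurate for $K$ rewards has budget

$$T=\Omega\left(\frac{S^3A^2H^3L}{\rho^2\varepsilon^2}\right).$$

If $H\ge\log_2S$, the same bound holds for accuracy from a known $\mu$, and hence in the episodic setting.

*Proof.* The hypotheses force $S$ to be large. We may assume that $\log(KSA/\delta)\le S/1024$. Otherwise, decrease $K$ to $\lfloor\delta e^{S/1024}/(SA)\rfloor\ge1$, which weakens the accuracy requirement and changes $L$ by at most a constant factor. Then

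$$KNe^{-n/128}\le\delta.\tag{7}$$

Choose $\tau$ so that $\kappa=128\varepsilon$. By (2), $\tau\le768\varepsilon/H\le1/2$. For $f\in\{\pm1\}^n$, let $R_f$ have $r_i=1/2$ on all rows and $r_0=1/2+\kappa/(4H)$. Thus $v_0=H/2+\kappa/4$.

Call row $i$ *low* for $f$ if $\langle\theta_i,f\rangle\le n/8$, and *high* if $\langle\theta_i,f\rangle\ge3n/8$. Low rows have $v_i\le v_0-\kappa/8$, and high rows have $v_i\ge v_0+\kappa/8$.

Apply Lemma 4.1 to $\pi_{y,R_f}$. For accuracy at all states, give each row the weight it receives from its own decision state. For accuracy from $\mu$, let $\mu$ be the root and use the weights from the root. In the latter case $\gamma^{\log_2n}\ge\gamma^H\ge1/4$. Define $D(y,f)=i$ if $i$ is the only row with weight above $1/2$, and $D(y,f)=0$ otherwise. This function does not depend on $z$.

In either case, an $\varepsilon$-optimal policy puts total weight at most $4\varepsilon/(\kappa/8)=1/4$ on options that are at least $\kappa/8$ below the best available one. So whenever $\pi_{y,R_f}$ is $\varepsilon$-optimal:

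1. if all rows are low for $f$, then $D(y,f)=0$;
2. if row $i$ is high for $f$ and all others are low, then $D(y,f)=i$.

We apply Lemma 4.2 to the sets

$$G_i(y)=\{x\in\mathbb R^n:D(y,\operatorname{sign}x)=i\}.$$

*The sets contain the true parameters.* Fix $i$ and let $f=\operatorname{sign}z_i$. Then $\langle\theta_i,f\rangle=\|\theta_i\|_1$ has mean $n/2$, and the other rows are independent of $f$. By Hoeffding's inequality, the hypothesis of item 2 fails with probability at most $e^{-n/32}+(N-1)e^{-n/128}\le\delta$. For each fixed $z$, the reward $R_f$ is fixed before the learner runs, so the accuracy guarantee applies to it. Hence

$$\Pr[z_i\notin G_i(Y)]\le2\delta\le1/32.\tag{8}$$

*The sets are small.* Let $W=\sum_i\nu(G_i(Y))$. Given $Y$, this is the probability that $D(Y,f)\ne0$ for uniform $f$. Draw $f_1,\dots,f_K$ uniformly, independently of everything else. By Hoeffding's inequality and (7), all rows are low for all of them except with probability $\delta$. Item 1 and accuracy then give

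$$\tfrac12\,\mathbb E\min\{KW,1\}\le\mathbb E\big[1-(1-W)^K\big]\le2\delta.$$

Set $q=128\delta/(NK)$. Since $128\delta\le1$, the fraction of rows with $\nu(G_i(Y))>q$ is at most

$$\min\Big\{1,\frac W{Nq}\Big\}\le\frac{\min\{KW,1\}}{128\delta}.$$

Its expectation is at most $1/32$. Together with (8), this establishes (3). Lemma 4.2 now yields

$$T\ge\frac{N^2nH}{4096\rho^2\tau^2}\log\frac{NK}{256\delta}=\Omega\left(\frac{S^3A^2H^3L}{\rho^2\varepsilon^2}\right).\qquad∎$$

For two actions, one reward and constant $\gamma,\varepsilon,\delta,\rho$, the bound is $\Omega(S^3\log S)$. Without replicability, $O(S\log S)$ samples suffice. The bound also exceeds the $\tilde O(S^2A^2)$ cost of a replicable $Q$-function by nearly a factor of $S$. Models are therefore strictly the hardest of the three objects.

### 4.4 Other notions of an accurate model

Theorem 4.1 uses rewards that are unknown to the learner and correlated with the dynamics. The next theorem shows that a cubic cost survives the removal of either feature. It also covers the $\ell_1$ accuracy used in the simulation lemma.

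**Theorem 4.2.** Let $S\ge1/c$ and $\rho,\delta\le c$. Consider $\rho$-replicable learners with budget $T$ that meet one of the following guarantees on every kernel.

**(a) Random reward.** Let $\varepsilon\le cH/\sqrt S$. There are a known $\mu$ and a known distribution over rewards, neither depending on the kernel, with the following property. If $\pi_{Y,R}$ is $\varepsilon$-optimal from $\mu$ with probability at least $1-\delta$ over $Y$ and an independent $R$, then $T=\Omega(S^3A^2H^3/(\rho^2\varepsilon^2))$.

**(b) Known reward.** Let $\varepsilon\le cH$ and $\log(1/\delta)\le cS$. There is a known reward with the following property. If, for each fixed deterministic stationary policy $\pi$ and state $s$, the output predicts $V^\pi(s)$ within $\varepsilon$ with probability at least $1-\delta$, then $T=\Omega(S^3A^2H^3\log(1/\delta)/(\rho^2\varepsilon^2))$.

**(c) Transition probabilities.** Let $\alpha\le c$. If the output is a kernel $\hat P$ with $\max_{s,a}\|\hat P(\cdot\mid s,a)-P(\cdot\mid s,a)\|_1\le\alpha$ with probability at least $1-\delta$, then $T=\Omega(S^4A^2/(\rho^2\alpha^2))$.

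Each part applies Lemma 4.2 with a different choice of sets. The proofs are in Appendix A.1.

## 5 Algorithms

Our algorithms spend a large dataset to produce a small one that is the same across runs and has exactly the distribution of real data. Any guarantee for ordinary data then carries over. Below, $I$ denotes mutual information.

**Lemma 5.1 (Resampling).** Let $X$ and $C$ be finite-valued functions of the collected data. Suppose that the conditional law $Q_C$ of $X$ given $C$ does not depend on the MDP. Then the algorithm that collects the data and outputs $\mathsf{CS}(Q_C;\xi)$ is $\sqrt{8I(X;C)}$-replicable, and its output has the law of $X$.

*Proof.* The output has law $Q=\mathbb EQ_C$, which is the law of $X$. Let $C'$ be an independent copy of $C$. By Lemma 2.1, two runs disagree with probability at most

$$2\,\mathbb E\,d_{TV}(Q_C,Q_{C'})\le4\,\mathbb E\,d_{TV}(Q_C,Q)\le4\sqrt{\tfrac12\mathbb E\,\mathrm{KL}(Q_C\|Q)}=\sqrt{8I(X;C)}.$$

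The second inequality combines those of Pinsker and Jensen. ∎

### 5.1 Replicable subsampling

We first record how much ordinary data a model needs. Let $\hat P$ be the empirical kernel of $k$ independent samples per pair, and let the planner return an optimal policy of $\hat P$.

**Lemma 5.2 (Agarwal et al., 2020).** For $\varepsilon\le\sqrt H$, some $k=O(H^3\log(SAH/\delta)/\varepsilon^2)$ makes this learner $(\varepsilon,\delta)$-accurate for one reward.

**Lemma 5.3.** For $\varepsilon\le\sqrt H$, some $k=O(H^3(S+\log(SA/\delta))/\varepsilon^2)$ makes it $(\varepsilon,\delta)$-accurate for all rewards.

Lemma 5.3 follows from standard arguments, given in Appendix A.2.

> **Algorithm 1: Replicable Subsampling**
>
> *Parameters:* subsample size $k$, replicability parameter $\rho$.
>
> 1. Draw $m=k+\lceil8S^2Ak/\rho^2\rceil$ samples from every pair. Let $C$ be the table of transition counts.
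> 2. Let $Q_C$ be the law of drawing, independently for each pair, an ordered list of $k$ of its $m$ samples without replacement.
> 3. Return the empirical kernel of $\mathsf{CS}(Q_C;\xi)$.

**Theorem 5.1.** Algorithm 1 is $\rho$-replicable and has budget $O(S^3A^2k/\rho^2)$. Its output is distributed exactly as the empirical kernel of $k$ independent samples per pair. For $\varepsilon\le\sqrt H$ and a suitable $k$, it is $(\varepsilon,\delta)$-accurate for $K$ rewards with budget

$$O\left(\frac{S^3A^2H^3}{\rho^2\varepsilon^2}\min\Big\{\log\frac{KSAH}\delta,\ S+\log\frac{SA}\delta\Big\}\right).$$

*Proof.* Let $X$ consist of the first $k$ samples of each pair. By exchangeability, its law given $C$ is $Q_C$.

Consider one pair, with next-state law $p$ and samples $X_1,\dots,X_m$. Let $\hat p_t$ be the empirical law of $X_t,\dots,X_m$. Given $X_{<t}$, the laws $\hat p_1$ and $\hat p_t$ determine each other, and $(X_t,\hat p_t)$ is independent of $X_{<t}$. Given $\hat p_t$, the sample $X_t$ has law $\hat p_t$. Therefore

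$$I(X_t;\hat p_1\mid X_{<t})=\mathbb E\,\mathrm{KL}(\hat p_t\|p)\le\mathbb E\,\chi^2(\hat p_t\|p)\le\frac{S-1}{m-t+1}.$$

Summing over $t\le k$ and over the $SA$ independent pairs gives $I(X;C)\le S^2Ak/(m-k)\le\rho^2/8$. Lemma 5.1 gives replicability and the output law. Accuracy follows from Lemma 5.2 with failure probability $\delta/K$, or from Lemma 5.3. ∎

This completes the proof of Theorem 3.1. When $\log(SA/\delta)=O(S)$, the choice $k=O(S/\alpha^2)$ also matches Theorem 4.2(c), by (9) in Appendix A.2 and Pinsker's inequality.

Algorithm 1 performs correlated sampling on an exponentially large set. Polynomial time is possible with the same dependence on $S$, $A$ and $\rho$, up to logarithms.

**Theorem 5.2.** For $\varepsilon\le\sqrt H$, there is a $\rho$-replicable learner in the generative setting that outputs a kernel, is $(\varepsilon,\delta)$-accurate for one reward, has budget $\tilde O(S^3A^2H^6/(\rho^2\varepsilon^4))$, and uses polynomially many arithmetic operations.

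The proof is in Appendix A.3.

### 5.2 Replicable models with exploration

The replicable R-max of Eaton et al. (2023) keeps two runs synchronized throughout exploration. We instead let an ordinary algorithm explore many times, and then resample one of its transcripts from the pooled transition counts.

**Theorem 5.3.** Let $\mathcal B$ be any algorithm with budget $t$, in the episodic or generative setting. There is a $\rho$-replicable algorithm in the same setting whose output has exactly the law of the output of $\mathcal B$ on every MDP, and whose budget is

$$O\left(t\cdot\frac{S^2A}{\rho^2}\log\frac{SAt}\rho\right).$$

*Proof.* Fix the coins of $\mathcal B$ using a separate part of the shared seed. Treat each initial state as a transition from one additional pair, so that there are $d=(SA+1)S$ types of transition. Run $\mathcal B$ with these coins $\lambda$ times. The transcripts $X_1,\dots,X_\lambda$ are independent and identically distributed. Let $C$ record the total number of transitions of each type.

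A tuple of transcripts consistent with $\mathcal B$ has probability $\prod P(s'\mid s,a)^{C(s,a,s')}$. Given $C$, the tuple is therefore uniform among the consistent tuples with those counts. In particular, the law of $X_1$ given $C$ does not depend on the MDP.

By symmetry and independence,

$$\lambda\,I(X_1;C)=\sum_jI(X_j;C)\le I(X_1,\dots,X_\lambda;C)\le d\log(1+\lambda t),$$

since $C$ takes at most $(1+\lambda t)^d$ values. Some $\lambda=O(d\rho^{-2}\log(dt/\rho))$ makes $I(X_1;C)\le\rho^2/8$. Produce a transcript by Lemma 5.1 and return the output of $\mathcal B$ on it. Averaging over the coins finishes the proof. ∎

The overhead is optimal up to its logarithm. A smaller one, applied to the learner of Lemma 5.2 with $\gamma=1/2$, would contradict Theorem 4.1.

We apply Theorem 5.3 to two results on undiscounted MDPs with horizon $\ell$ and rewards in $[0,1]$. In both, exploration sees no reward, and with probability $1-\delta$ a planner returns an $\varepsilon$-optimal policy from the initial distribution.

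- For any one fixed reward, $\tilde O(SA\ell^5/\varepsilon^2)$ episodes suffice (X. Zhang et al., 2020, Theorem 1).
- For all rewards simultaneously, with stationary transitions, $\tilde O(S^2A\ell^2/\varepsilon^2)$ episodes suffice (Z. Zhang et al., 2020, Theorem 1, with rewards divided by $\ell$).

**Corollary 5.1.** Let $\varepsilon\le1$ and let episodes have length $\ell=\lceil H\log(2H/\varepsilon)\rceil$. There are $\rho$-replicable episodic model learners that are $(\varepsilon,\delta)$-accurate from $\mu$, with budgets

$$\tilde O\left(\frac{S^3A^2H^6}{\rho^2\varepsilon^2}\right)\text{ for one reward},\qquad\tilde O\left(\frac{S^4A^2H^3}{\rho^2\varepsilon^2}\right)\text{ for all rewards}.$$

*Proof.* Use the learner's coins to simulate a zero-reward absorbing state that is entered with probability $1-\gamma$ after each step. The $\ell$-step value of any policy in this MDP is at most its discounted value, and falls short of it by at most $\gamma^\ell H\le\varepsilon/2$. Run either cited algorithm with accuracy $\varepsilon/2$, output its transcript, and apply Theorem 5.3. ∎

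In the range of Theorem 4.1, the second bound is optimal in every parameter up to logarithms. The first is optimal in $S,A,\rho,\varepsilon$ up to logarithms. For comparison, the bound for replicable R-max contains a term of order $S^7A^7/(\rho^2\varepsilon^5)$.

### 5.3 Limitations

For one reward in the episodic setting, a factor of $H^3$ separates our bounds. Our episodic models are datasets equipped with a planner, whereas our generative models are ordinary kernels. The sample-optimal algorithms are not computationally efficient as stated, and the efficient one loses a factor of $H^3/\varepsilon^2$.

The lower bounds concern worst-case budgets, and we do not claim the same dependence on $\rho$ for expected budgets. They also do not apply to a learner that only has to return a policy for a known reward.

## 6 Related work

Replicable RL was introduced by Eaton et al. (2023) and Karbasi et al. (2023). For policies, Hopkins et al. (2025) prove an upper bound of $\tilde O(S^2A)$ with exploration. They also prove lower bounds of $\tilde\Omega(S^2A)$ for parallel sampling and $\tilde\Omega(S^2)$ for episodes. None of these works gives a lower bound that is superquadratic in $S$.

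The link between replicability and partitions of small surface area is due to Hopkins et al. (2024), who prove a nearly quadratic lower bound for testing many coins with non-adaptive sampling. Bun et al. (2023) obtain replicability lower bounds by fingerprinting. Feldman et al. (2026) derive them from the information that an accurate output must contain, using Gaussian priors, the map $\Phi$ and bounds on the score. Their results concern i.i.d. samples and scale as $1/(\rho\log(1/\rho))$. Lemma 4.2 belongs to this line of work. Applying isoperimetry separately in each row lets it handle adaptive sampling, with the sharp factor $1/\rho^2$ and no logarithmic loss. The extra factor of $S$ has an analogue in privacy, where releasing one sample of a distribution has a cost linear in the domain size (Raskhodnikova et al., 2021).

Our hard MDPs combine the tree and nearly uniform transitions of Jin et al. (2020) with the self-loops of Azar et al. (2013).

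Correlated sampling is a standard route to replicability (Ghazi et al., 2021; Bun et al., 2023; Karbasi et al., 2023). The calculation in Theorem 5.1 is close to classical comparisons of sampling with and without replacement (Stam, 1978). Dividing information among independent copies, as in Theorem 5.3, is familiar from parallel repetition (Raz, 1998; Holenstein, 2007). Theorem 5.2 uses the idea, from Hopkins et al. (2024), of sampling until a comparison with shared randomness is resolved.

## 7 Conclusion & future work

We determined the sample complexity of replicable model estimation with a generative model, and nearly determined it with exploration. Replicating a model multiplies the ordinary cost by $S^2A/\rho^2$, even when the model will be used for only one reward. This confirms the expectation of Eaton et al. (2023) that models are the hardest objects to replicate, and it shows how far their model-based algorithms can be improved.

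The horizon dependence for one reward under exploration remains open. It would also be useful to know which structured classes of rewards allow a replicable model at a cost below $S^3$.

## References

- A. Agarwal, S. Kakade, L. F. Yang. Model-based reinforcement learning with a generative model is minimax optimal. COLT, 2020.
- R. Agrawal. Finite-sample concentration of the multinomial in relative entropy. *IEEE Transactions on Information Theory*, 2020.
- M. G. Azar, R. Munos, H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
- S. G. Bobkov. An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space. *Annals of Probability*, 1997.
- M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar, J. Sorrell. Stability is stable: Connections between replicability, privacy, and adaptive generalization. STOC, 2023.
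- E. Eaton, M. Hussing, M. Kearns, J. Sorrell. Replicable reinforcement learning. NeurIPS, 2023. arXiv:2305.15284.
- V. Feldman, X. Lyu, K. Talwar. Lower bounds for memorization, privacy and replicability from not-so-strong data processing inequalities. arXiv:2612.46744, 2026.
- B. Ghazi, R. Kumar, P. Manurangsi. User-level differentially private learning via correlated sampling. NeurIPS, 2021.
- T. Holenstein. Parallel repetition: Simplifications and the no-signaling case. STOC, 2007.
- M. Hopkins, R. Impagliazzo, D. Kane, S. Liu, C. Ye. Replicability in high dimensional statistics. FOCS, 2024.
- M. Hopkins, S. Liu, C. Ye, Y. Yoshida. From generative to episodic: Sample-efficient replicable reinforcement learning. arXiv:2507.11926, 2025.
- R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell. Reproducibility in learning. STOC, 2022.
- C. Jin, A. Krishnamurthy, M. Simchowitz, T. Yu. Reward-free exploration for reinforcement learning. ICML, 2020.
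- A. Karbasi, G. Velegkas, L. F. Yang, F. Zhou. Replicability in reinforcement learning. NeurIPS, 2023.
- M. Kearns, S. Singh. Finite-sample convergence rates for Q-learning and indirect algorithms. NIPS, 1998.
- J. Kleinberg, É. Tardos. Approximation algorithms for classification problems with pairwise relationships. *Journal of the ACM*, 2002.
- S. Raskhodnikova, S. Sivakumar, A. Smith, M. Swanberg. Differentially private sampling from distributions. NeurIPS, 2021.
- R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 1998.
- A. J. Stam. Distance between sampling with and without replacement. *Statistica Neerlandica*, 1978.
- X. Zhang, Y. Ma, A. Singla. Task-agnostic exploration in reinforcement learning. NeurIPS, 2020. arXiv:2006.09497.
- Z. Zhang, S. S. Du, X. Ji. Nearly minimax optimal reward-free reinforcement learning. arXiv:2010.05901, 2020.

## A Proofs

### A.1 Proof of Theorem 4.2

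**Part (a).** Let $\mu$ be uniform on the decision states. Choose $\tau$ so that $\kappa=2^{10}\varepsilon\sqrt n$. Then $\tau=O(\varepsilon\sqrt n/H)$ and $\tau\le1/2$.

To draw the reward, choose $f$ uniformly and independently *enable* one uniformly random row at each decision state. Waiting and enabled rows pay $1/2$, and other rows pay zero. Then $v_0=H/2$, and rows that are not enabled have $v_i\le\gamma/(1-\gamma^2)\le v_0$.

Put $Z_i=\langle\theta_i,f\rangle/\sqrt n$. By Lemma 4.1 and (2), the loss of $\pi_{Y,R}$ at a state with enabled row $i$ is at least $\kappa e_i/\sqrt n$, where

$$e_i=(Z_i)_+-\omega_iZ_i\in[0,|Z_i|].$$

Let $\bar e$ be the average of $e_i$ over the enabled rows. If the policy is $\varepsilon$-optimal from $\mu$, then $\bar e\le2^{-10}$. Also $\mathbb E\bar e^2\le1$. By Cauchy–Schwarz, $\mathbb E\bar e\le2^{-10}+\sqrt\delta\le2^{-9}$.

For a fixed output $y$, define

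$$g_i(y)=\mathbb E_R[\omega_if\mid i\text{ is enabled}]\in\mathbb R^n.$$

This vector does not depend on $z$. The coordinates of $f$ are orthonormal and $0\le\omega_i\le1$, so Bessel's inequality gives $\|g_i(y)\|_2\le1$. For fixed $z$ and $Y$, set

$$\Delta_i=\mathbb E_R[e_i\mid i\text{ is enabled}]=\mathbb E_f(Z_i)_+-\frac{\langle g_i(Y),\theta_i\rangle}{\sqrt n}\ge0.$$

Then $\frac1N\sum_i\mathbb E\Delta_i=\mathbb E\bar e\le2^{-9}$. Markov's inequality gives $\frac1N\sum_i\Pr[\Delta_i>1/16]\le1/32$.

By Hoeffding's inequality, $\|\theta_i\|_2^2\ge n/4$ except with probability $e^{-n/72}\le1/32$. In that case Khintchine's inequality gives

$$\mathbb E_f(Z_i)_+=\tfrac12\mathbb E_f|Z_i|\ge\frac{\|\theta_i\|_2}{2\sqrt{3n}}\ge\frac18.$$

So, with probability at least $15/16$ on average over $i$, the parameter $z_i$ lies in

$$G_i(Y)=\big\{x:\langle g_i(Y),2\Phi(x)-1\rangle\ge\sqrt n/16\big\},$$

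where $2\Phi(x)-1$ is taken coordinatewise. Hoeffding's inequality shows that every such set has measure at most $q=e^{-n/512}$. Lemma 4.2 gives

$$T=\Omega\left(\frac{N^2n^2H}{\rho^2\tau^2}\right)=\Omega\left(\frac{S^3A^2H^3}{\rho^2\varepsilon^2}\right).$$

**Part (b).** Take $\kappa=128\varepsilon$. Let every row pay $1/2$, let action $1$ pay $1$ at each terminal state, and let everything else pay zero. Let $\pi_{i,f}$ play row $i$ at its decision state, action $1$ at the terminal states $(j,f_j)$, and action $0$ elsewhere. Its value at that decision state is given by (2).

Let $G_i(y)$ be the set of $x$ for which $y$ predicts a value of at least $H/2+\kappa/4$ for $\pi_{i,\operatorname{sign}x}$. As in Theorem 4.1, row $i$ is high for $\operatorname{sign}z_i$ and low for an independent uniform $f$, each except with probability $e^{-n/128}\le\delta$. Accuracy therefore gives

$$\Pr[z_i\notin G_i(Y)]\le2\delta,\qquad\mathbb E\,\nu(G_i(Y))\le2\delta.$$

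By Markov's inequality, (3) holds with $q=64\delta$. Lemma 4.2 gives the claim.

**Part (c).** The discount plays no role in this guarantee, so use the kernels of Section 4.1 with $\gamma=1/2$ and $\tau=32\alpha$. Let $G_i(\hat P)$ consist of the parameters whose transition law is within $\alpha$ of row $i$ of $\hat P$ in $\ell_1$.

The laws with parameters $\theta$ and $\theta'$ are at distance $\tau\|\theta-\theta'\|_1/(2n)$. In the coordinates $\theta$, the set $G_i(\hat P)$ therefore lies in an $\ell_1$ ball of radius $n/8$. Under the uniform law on $[-1,1]^n$, such a ball has measure at most $(n/8)^n/n!\le(e/8)^n\le e^{-n}$. Apply Lemma 4.2 with $q=e^{-n}$. ∎

### A.2 Proof of Lemma 5.3

For the empirical law $\hat p$ of $k$ samples from a law $p$ on $S$ points, Agrawal (2020) proves that $\mathbb E\exp(t\,\mathrm{KL}(\hat p\|p))\le(1-t/k)^{-(S-1)}$ for $0\le t<k$. Taking $t=k/2$ gives

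$$\Pr[\mathrm{KL}(\hat p\|p)>\eta]\le2^Se^{-k\eta/2}.\tag{9}$$

Set $\eta=\varepsilon^2/(256H^3)$ and $k=\lceil2(S+\log(SA/\delta))/\eta\rceil$. With probability at least $1-\delta$, every pair satisfies $\sum_x(\sqrt{\hat p_x}-\sqrt{p_x})^2\le\mathrm{KL}(\hat p\|p)\le\eta$. Assume this event.

Write $\hat p-p=(\sqrt{\hat p}-\sqrt p)^2+2\sqrt p\,(\sqrt{\hat p}-\sqrt p)$. For any $g$ with values in $[0,H]$, centering $g$ at its mean under $p$ and applying Cauchy–Schwarz gives

$$|\langle\hat p-p,g\rangle|\le\eta H+2\sqrt{\eta\,\mathrm{Var}_p(g)}.\tag{10}$$

Fix any reward and any deterministic stationary policy. Let $P_\pi,\hat P_\pi$ be its transition matrices and $V,\hat V$ its values in the two models. Let $\sigma(s)$ be the standard deviation of $V$ under $P_\pi(\cdot\mid s)$. Following the total variance argument of Azar et al. (2013), the Bellman equation gives, coordinatewise,

$$\gamma^2\sigma^2=\gamma^2P_\pi V^2-(V-R)^2\le\gamma P_\pi V^2-V^2+2H.$$

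With $F=(\mathrm{Id}-\gamma P_\pi)^{-1}$, this implies $F(\gamma^2\sigma^2)\le2H^2$. Since $F/H$ is a stochastic matrix, Jensen's inequality gives $F(\gamma\sigma)\le\sqrt{2H^3}$.

Let $\Delta=\|V-\hat V\|_\infty$. The standard deviation of $\hat V$ under $P_\pi(\cdot\mid s)$ is at most $\sigma(s)+\Delta$. The identity $V-\hat V=\gamma F(P_\pi-\hat P_\pi)\hat V$ and (10) yield

$$\Delta\le\eta H^2+2\sqrt\eta\,\big(\sqrt{2H^3}+H\Delta\big)\le\frac\varepsilon{256}+\frac{\sqrt2\,\varepsilon}8+\frac\Delta8.$$

Hence $\Delta\le\varepsilon/2$. Applying this to optimal policies of both models proves the lemma. ∎

### A.3 Proof of Theorem 5.2

Take $k$ from Lemma 5.2 with failure probability $\delta/3$. Let $T$ be chosen below, and set

$$\iota=\log\frac{8S^2AT}{\delta\rho},\qquad b_m=\sqrt{\iota/m}.$$

For each pair, with next-state law $p$, use the seed to draw independent unit exponential variables $E_{t,x}$ for all $t\le k$ and states $x$. The states $X_t^*=\arg\max_xp_x/E_{t,x}$ are independent with law $p$, and they are the same in both runs. The algorithm tries to find them.

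**The algorithm.** For each pair and for $m=1,2,4,\dots$, draw $m$ fresh samples and form their empirical law $\hat p$. Stop sampling the pair once, for every $t\le k$, some state $w$ satisfies

$$\frac{(\sqrt{\hat p_w}-b_m)_+^2}{E_{t,w}}>\frac{(\sqrt{\hat p_x}+b_m)^2}{E_{t,x}}\qquad\text{for all }x\ne w.$$

Record these $k$ states, and finally return the empirical kernel of all recorded states. If a stage would bring the total number of calls above $T$, return instead the empirical kernel of $k$ fresh samples per pair.

**Correctness.** By the relative entropy form of the Chernoff bound and a union bound, $|\sqrt{\hat p_x}-\sqrt{p_x}|\le b_m$ holds throughout, except with probability $\delta\rho/4$. On this event, every recorded state equals the corresponding $X_t^*$. Both $X^*$ and the fallback data are ordinary samples. The model is therefore inaccurate with probability at most $\delta\rho/4+2\delta/3\le\delta$.

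**Budget.** For one pair, put $p_x^-=(\sqrt{p_x}-2b_m)_+^2$ and $p_x^+=(\sqrt{p_x}+2b_m)^2$. Let $m^*$ be the first power of two at which every $t$ has a state $w$ with $p_w^-/E_{t,w}>p_x^+/E_{t,x}$ for all $x\ne w$. On the event above, the pair needs at most $2m^*$ calls.

For fixed $m$ and $t$, the events that different states $w$ satisfy this condition are disjoint. Their total probability is

$$\sum_w\frac{p_w^-}{p_w^-+\sum_{x\ne w}p_x^+}\ge\frac{\sum_xp_x^-}{\sum_xp_x^+}\ge\left(\frac{(1-2b_m\sqrt S)_+}{1+2b_m\sqrt S}\right)^2\ge1-8b_m\sqrt S,$$

where the middle step is the triangle inequality in $\ell_2$. Thus $\Pr[m^*>m]\le8k\sqrt{S\iota/m}$. Summing over powers of two gives $\mathbb E\min\{m^*,T\}=O(k\sqrt{S\iota T})$.

By Markov's inequality, the sum of $2m^*$ over all pairs exceeds $T$ with probability $O(SAk\sqrt{S\iota/T})$. This is at most $\rho/4$ for some $T=\tilde O(S^3A^2k^2/\rho^2)$. Each run then returns the empirical kernel of $X^*$ except with probability $\rho/2$, so the algorithm is $\rho$-replicable. Its budget is $T+SAk=\tilde O(S^3A^2H^6/(\rho^2\varepsilon^4))$, and the number of operations is polynomial in this budget. ∎
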